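\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\mm}{\mathfrak{R}}

\title{\bf Statistical Learning from Conversion Timestamps:\\ A Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

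\begin{document}
\maketitle

\begin{abstract}
We study how well a conversion model can be learned when clicks and conversions are recorded on separate, randomly drifting clocks. \citet{source} introduced this click-conversion process, replaced it by a model of independently drawn attribution sets, and proved regret bounds of order $n^{-1/2}$ in that model. We show that this rate cannot be extended to the process itself. For a Poisson clock, conversion rate $p$, and classes of dimension $d\le p^2n$, the minimax regret is $\Theta(\sqrt p\,(d/n)^{1/4})$. Every delay law with four moments either reveals all labels or has the same exponent $1/4$. We also determine what attribution can add. The best mechanism that discloses $s$ nats about the labels makes $n$ clicks worth $\sqrt{n(d+s)}$ labeled examples. For independent uniform attribution sets of size $k$ and fixed $p$, keeping the timestamps improves the known factor $k$ in the regret to $\min\{k^{1/6},(n/d)^{1/4}\}$, up to a logarithm, and no further.
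\end{abstract}

\section{Introduction}
A publisher who trains a conversion model without cross-site identifiers has two logs to work with. One lists the ad clicks and their features. The other, kept by the advertiser, lists the times at which conversions took place. Nothing in either log says which click caused which conversion.

\citet{source} formalize this situation in two steps. They first describe a \emph{click-conversion process}, in which each party's timestamps are cumulative sums of i.i.d.\ delays. They then pass to a model without time. There each conversion comes with an \emph{attribution set} of $k$ consecutive clicks, and the position of the true click is drawn from a known prior $\pi$, independently across conversions. For a class of dimension $d$ they obtain regret $\widetilde O(\|\pi\|_2^{-2}\sqrt{d/n})$, and they leave lower bounds open.

The second step changes the available information in two ways. Timestamp errors accumulate, whereas independent attribution sets keep the two logs aligned forever. On the other hand, the time between two conversions says how many clicks are likely to separate them, and this is discarded. We ask what regret is possible in the process itself, and how far attribution sets can improve it.

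\subsection{Our contributions}
Our first result is a lower bound (Theorem~\ref{thm:lower}). With a Poisson clock, every learner has regret $\Omega(\sqrt p\,(d/n)^{1/4})$. Hence no way of building attribution sets from the two logs can deliver the rate $n^{-1/2}$. The bound extends to any oblivious attribution mechanism, with arbitrary dependence among its sets, through a single number: the information $s$ that it discloses about the labels. It also rules out the rate $d/n$ for the square loss in the realizable case.

Second, we give an Empirical Risk Minimization (ERM) algorithm that matches the agnostic bound up to a constant, jointly in $n$, $d$, $p$ and $s$ (Theorem~\ref{thm:upper}). The clock drifts by about $\sqrt n$ over the whole log, and windows of that width lead to the bound $\sqrt{pd}/n^{1/4}$. The optimal algorithm saves a factor $d^{1/4}$ by searching a list of systems of narrower attribution sets.

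Third, we give the learner both the timestamps and the independent attribution sets of \citet{source}, with the uniform prior (Theorem~\ref{thm:uniform}). Their bound for this prior is $\widetilde O(k\sqrt{d/n})$. For fixed $p$, the minimax regret is $\widetilde\Theta(k^{1/6}\sqrt{d/n})$ until it reaches $(d/n)^{1/4}$.

\subsection{Related literature}
The closest work is \citet{source}. Our lower bounds are consistent with their theorems, because their attribution sets carry information that the timestamps do not. We know of no earlier analysis of learning in their click-conversion process. In learning from label proportions, bags of size $k$ allow regret of order $\sqrt{k/n}$, and $k/n$ in realizable cases \citep{b25,llp}. There the bags are known, whereas here the clicks that belong to a given time interval have to be inferred.

The exponent $1/4$ is familiar from directed polymers. \citet{achz} find it, up to logarithms, as the threshold for detecting a random-walk path in a planar field of independent noise. \citet{kl} study the recovery of such a path, and \citet{hl} relate sequence alignment to polymers, in both cases by physical arguments and simulation. \citet{lacoin} proves that the free energy of the $(1+1)$-dimensional polymer in a Gaussian environment is of order $\beta^4$ at small inverse temperature $\beta$. We borrow two ideas from this literature: bounding a second moment by the overlap of two replicas, and Lacoin's coarse graining into corridors of width $w$ and length $w^2$. The polymer theorems themselves do not apply. They need fresh noise at each point of the plane, while all our alignments reuse the same two sequences. Also, a learner must estimate many correlations accurately, which is more than detecting one.

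Aligning two sequences by comparing block sums is used in trace reconstruction \citep{hppz}. Our treatment of $s$ uses the strong data processing inequality \citep{ag}, as does work on estimating correlations with limited communication \citep{hlps}.

\section{Preliminaries and Notation}\label{sec:setup}

\subsection{The click-conversion process}
The examples $(X_i,Y_i)$, $i\in[n]$, are i.i.d.\ from a distribution $\cD$ on $\cX\times\{0,1\}$. We assume $p=\PP(Y=1)\in(0,1/2]$ and put $q=1-p$. The advertiser's delays $D_1,D_2,\ldots$ are i.i.d.\ from a law $\nu$ on $(0,\infty)$ with mean one, independently of the examples. Label $i$ occurs at time $T_i=D_1+\dots+D_i$, and it leaves a record only if it is a conversion. The learner observes
\[
X_1,\ldots,X_n\qquad\text{and}\qquad \cT=\{T_i: i\le n,\ Y_i=1\}.
\]
This is the process of \citet[Section 2.1]{source} with two choices made. The hidden bijection between clicks and labels is the identity. The publisher's delays are independent of the advertiser's, so the click timestamps are uninformative and we omit them.

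The clock is \emph{Poisson} if $\nu$ is exponential. It is \emph{ambiguous} if the convolution powers $\nu^{*a}$ and $\nu^{*b}$ fail to be mutually singular for some $a\ne b$. The Poisson clock is ambiguous, and a deterministic clock is not.

\subsection{Mathematical formalization}
\noindent\textbf{Reports.}
The learner may also receive a \emph{report} $\cA$, drawn from a fixed Markov kernel given $(Y_{1:n},T_{1:n})$. Any collection of attribution sets generated without looking at the features is a report. Its \emph{leakage} is the conditional mutual information $\MI(Y_{1:n};\cA\mid\cT)$. Sets computed from the observed timestamps have leakage zero.

\medskip\noindent\textbf{Learning goal.}
The class $\cH$ consists of functions $h:\cX\to[0,1]$. Following \citet{source}, we write the loss as $\ell(h(x),y)=f_1(h(x))+yf_2(h(x))$. We assume that $f_1$ and $f_2$ are $1$-Lipschitz, which covers the square loss after rescaling. Put $\cL(h)=\E\,\ell(h(X),Y)$ and $\Reg(h)=\cL(h)-\inf_{h'\in\cH}\cL(h')$. The learner knows $p$. Our lower bound uses the cost-sensitive loss
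\[
\ell_p(h,y)=p(1-y)h+qy(1-h),
\]
which asks whether a click converts more often than average. For $p=1/2$ and binary $h$ it is half the zero-one loss. For a given clock and report, the \emph{minimax regret} is
\[
\mm=\sup_{\cH,\ell}\ \inf_{\widehat h}\ \sup_{\cD:\,\PP(Y=1)=p}\E\,\Reg(\widehat h),
\]
where $\cH$ ranges over classes of pseudo-dimension at most $d$.

\medskip\noindent\textbf{Further notation.}
Let $i_j$ be the index of the $j$-th conversion, with $i_0=0$ and $T_0=0$. Let $M_t=\sum_{i\le t}Y_i$ and $M=M_n$. Logarithms are natural, and $\Ent$ denotes entropy. The positive constants $c,C$ may change from line to line. We make the usual assumptions that suprema over $\cH$ are measurable and empirical minima are attained.

\section{A Lower Bound for the Click-Conversion Process}\label{sec:lower}
Suppose that each click carries a sign that changes its conversion probability by a factor $1\pm\gamma$. The labels then contain about $\gamma^2p$ nats per click about the signs. The timestamps retain at most the square of this amount, up to constants.

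\begin{theorem}\label{thm:info}
Let the clock be ambiguous. Let $(U_i,Y_i)$ be i.i.d., with $U_i$ uniform on $\{\pm1\}$ and $\PP(Y_i=1\mid U_i)=p(1+\gamma U_i)$. Then, for all $n$ and all $0\le\gamma\le c$,
\[
\MI(U_{1:n};\cT)\le C\,(1+\gamma^4p^2n).
\]
The constants depend only on $\nu$ and $p$. For the Poisson clock they are absolute.
\end{theorem}

Complete proofs for this section are in Appendix~\ref{app:lower}.

\begin{proof}[Proof sketch]
Draw a second label sequence $Y'$ from the posterior given the conversion times. The information is controlled by an exponential moment of the overlap $\sum_i(Y_i-p)(Y_i'-p)$. Whenever one sequence has had more conversions than the other, its next label depends on a time gap that the other has not reached. The overlap then moves as a martingale. It can drift only when the two counts are tied, and ties are as rare as the returns of a random walk.

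The learner also knows $M$, which pins the far end of the alignment. Charging its full entropy would add a term $\log n$. We cancel that entropy against the probability that the two sequences end with equal counts.
\end{proof}

\begin{theorem}\label{thm:lower}
Let the clock be ambiguous, let the report have leakage at most $s\ge0$, and let $d\ge2$. Put
\[
\epsilon=\min\Big\{\frac{\sqrt{pd}}{(n(d+s))^{1/4}},\ p\sqrt{\frac{d}{d+s}}\Big\}.
\]
\begin{enumerate}
\item[(a)] For the loss $\ell_p$, every binary class of VC dimension $d$, and every learner, there is a $\cD$ with conversion rate $p$ such that $\E\,\Reg(\widehat h)\ge c\,\epsilon$.
\item[(b)] For the square loss, there is a class of pseudo-dimension at most $d$ on which every learner has $\E\,\Reg(\widehat h)\ge c\,\epsilon^2$ for some $\cD$ with conversion rate $p$ whose regression function lies in the class.
\end{enumerate}
The learner may be improper and may know $\nu$ and the marginal of $X$. The constant depends only on $\nu$ and $p$, and is absolute for the Poisson clock.
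\end{theorem}

The first term in $\epsilon$ is the smaller one when $d+s\le p^2n$. In particular, for $s=0$ and $d\le p^2n$, the two bounds are of order $\sqrt p\,(d/n)^{1/4}$ and $p\sqrt{d/n}$.

\section{From Lists of Attribution Sets to an ERM Algorithm}\label{sec:upper}
Put $g_h=f_2\circ h$. Then
\begin{equation}\label{eq:risk}
\cL(h)=\E\big[f_1(h(X))+p\,g_h(X)\big]+\operatorname{Cov}(Y,g_h(X)).
\end{equation}
The first term involves only features, so the task is to estimate the covariance.

\subsection{The ERM Algorithm}
A \emph{window system} $W=(W_1,\ldots,W_n)$ assigns a bounded time interval to each click. It attributes a conversion at time $t$ to the set $\{i:t\in W_i\}$. Call it \emph{valid} if $T_i\in W_i$ for all $i$. For an interval $B$ let $\Pi(B)=|\cT\cap B|-p\cdot\mathrm{length}(B)$. With $\bar g_h=\frac1n\sum_ig_h(X_i)$, define the observable quantities
\[
S_W(h)=\sum_{i}\Pi(W_i)\big(g_h(X_i)-\bar g_h\big),\qquad
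V(W)=\sum_{i}\ \sup_{\text{intervals }B\subseteq W_i}\Pi(B)^2 .
\]
The algorithm takes a parameter $\lambda>0$ and a countable list $\cW$ of systems, with code lengths $\Lambda(W)$ such that $\sum_We^{-\Lambda(W)}\le1$. It sets $\pen(W)=4\lambda V(W)+3\Lambda(W)/\lambda$ and computes
\begin{align}
\widehat c(h)&=\frac1n\Big[\sup_{W\in\cW}\big(S_W(h)-\pen(W)\big)_+-\sup_{W\in\cW}\big(-S_W(h)-\pen(W)\big)_+\Big],\label{eq:chat}\\
\widehat h&=\arg\min_{h\in\cH}\ \Big\{\frac1n\sum_if_1(h(X_i))+p\,\bar g_h+\widehat c(h)\Big\}.\label{eq:erm}
\end{align}
For an integer $w$, the list $\cW_w$ is defined as follows. Split $[n]$ into consecutive blocks of $w^2$ clicks, the last possibly shorter. Choose integers $z_l$ and $r_l\ge1$ for each block $l$, put $z_0=0$, and set
\begin{equation}\label{eq:list}
W_i=[\,i+(z_l-r_l)w,\ i+(z_l+r_l)w\,]\ \text{ for $i$ in block $l$},\qquad
\Lambda(W)=\sum_l\big(1+r_l+|z_l-z_{l-1}|\big).
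\end{equation}
Each block contributes a factor $\frac{e+1}{e(e-1)^2}<\frac12$ to $\sum_We^{-\Lambda(W)}$.

\begin{theorem}\label{thm:upper}
Assume $\E D_1^4<\infty$, and let $\cH$ have pseudo-dimension at most $d$, where $1\le d\le p^2n$. With the list $\cW_w$, $w=\lceil\sqrt{n/d}\,\rceil$, and $\lambda=\sqrt{d/(npw)}$, the estimator \eqref{eq:erm} satisfies
\[
\E\,\Reg(\widehat h)\le C\sqrt p\,(d/n)^{1/4}.
\]
More generally, if $d+s\le p^2n$, there is a report of entropy at most $s$ with which \eqref{eq:erm}, for a suitable list and $\lambda$, has expected regret at most $C\sqrt{pd}/(n(d+s))^{1/4}$. The constant depends only on $\E D_1^4$.
\end{theorem}

Complete proofs for this section are in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch]
Up to noise, $S_W(h)/n$ is the covariance multiplied by the fraction of conversions that fall in their own window. A wrong system therefore shrinks the covariance towards zero, and a valid one preserves it. This is why \eqref{eq:chat} takes the most extreme value over the list. The penalty covers the noise of all systems at once. Some valid system has code length of order $n/w^2$, so the error is of order $\sqrt{pw(d+n/w^2)/n}$. We choose $w$ to balance the two terms.
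\end{proof}

Together, the two bounds determine the minimax regret.

\begin{corollary}\label{cor}
Let $2\le d\le p^2n$.
\begin{enumerate}
\item \textbf{Poisson clock.} Without a report, $\mm\asymp\sqrt p\,(d/n)^{1/4}$, with absolute constants.
\item \textbf{Limited disclosure.} For the Poisson clock and $d+s\le p^2n$, the infimum of $\mm$ over reports of leakage at most $s$ is of order $\sqrt{pd/n_{\rm eff}}$, where $n_{\rm eff}=\sqrt{n(d+s)}$.
\item \textbf{General clocks.} Fix $p$ and a law $\nu$ with a finite fourth moment. Without a report, $\mm\asymp(d/n)^{1/4}$ if the clock is ambiguous. Otherwise $\cT$ determines all labels almost surely, and $\mm\asymp\sqrt{d/n}$.
\end{enumerate}
\end{corollary}

Thus, for an ambiguous clock and fixed $p$ and $d$, the rate $n^{-1/2}$ is lost. By Theorem~\ref{thm:lower}, a report that restores it must leak a constant amount of information per click.

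\subsection{Adding independent attribution sets}
We now take as the report the attribution sets of \citet{source} with the uniform prior. The $j$-th conversion comes with $A_j=\{i_j-R_j,\ldots,i_j-R_j+k-1\}$, where the $R_j$ are uniform on $\{0,\ldots,k-1\}$, independently of each other and of everything else. We let sets overhang the ends of the log instead of renormalizing the prior there.

\begin{theorem}\label{thm:uniform}
Consider the Poisson clock with this report. If $k\ge p^{-2}$ and $2\le d\le p^2n$, then, with absolute constants,
\[
c\,\rho\le\mm\le C\rho\,\log^{3/4}n,\qquad\text{where}\quad
\rho=\sqrt{\frac{pd}{n}}\ \min\Big\{\Big(\frac kp\Big)^{1/6},\ \Big(\frac nd\Big)^{1/4}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
During a time $w^2$ the clock drifts by about $w$. The $pw^2$ sets seen in that time locate it to within $k/(pw^2)$, through their extreme left endpoints. The two errors agree at $w=(k/p)^{1/3}$, so windows of about this width can be read off the report. Conversely, the report leaks only $O(1+n/w^2)$ nats, and Theorem~\ref{thm:lower} applies.
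\end{proof}

\section{Conclusions and Future Work}
In the click-conversion process with an ambiguous clock, the minimax regret is a fourth root of $d/n$. The best attribution mechanism improves it at an explicit price in disclosed information. Several questions are not settled here.
\begin{itemize}
\item The upper bound of Theorem~\ref{thm:uniform} uses timestamps. Its lower bound also holds for a learner who sees only the sets, but we do not claim that it is tight for such a learner.
\item We prove no upper bound matching the realizable lower bound of Theorem~\ref{thm:lower}(b), and no bound on the running time of \eqref{eq:erm}.
\item Our upper bounds ignore click timestamps, so they allow the two parties' delays to be correlated. Our lower bounds assume that they are independent.
\end{itemize}

\appendix
\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:info}}
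Extend the process to all $i\ge1$. Put $G_j=i_j-i_{j-1}$ and $\tau_j=T_{i_j}-T_{i_{j-1}}$. The pairs $(G_j,\tau_j)$ are i.i.d. Each $G_j$ is geometric with mean $1/p$, so $\E e^{xpG_j}\le1/(1-x)$ for $0\le x<1$. The observation $\cT$ is a function of $M$ and $\tau=(\tau_j)_{j\ge1}$.

Let $(G_j')$ be a conditionally independent copy of $(G_j)$ given $\tau$, and define $i_j'$, $Y_i'$, $M_t'$ and $M'$ from it. The pairs $(G_j,G_j')$ are i.i.d., and each pair is exchangeable. Each of $Y$ and $Y'$ is an i.i.d.\ Bernoulli$(p)$ sequence. Set
\[
Z_j=G_j+G_j',\qquad \Delta_j=i_j-i_j',\qquad
\alpha_r=\E\max_x\PP(\Delta_r=x\mid Z_1,\ldots,Z_r),\qquad\alpha_0=1.
\]

\begin{lemma}\label{lem:K}
For an ambiguous clock there is $K=K(\nu,p)$ such that, for all $r,n\ge1$,
\[
\alpha_r\le K\sqrt{p/r},\qquad \Ent(M\mid\tau)\le K+\log(1+p\sqrt n).
\]
For the Poisson clock, $K$ is absolute.
\end{lemma}

\begin{proof}
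We use two standard facts. A sum of $m$ independent fair signs with nonzero coefficients takes any given value with probability at most $\binom{m}{\lfloor m/2\rfloor}2^{-m}\le(m+1)^{-1/2}$ \citep{erdos}. An integer variable $\xi$ has $\Ent(\xi)\le C+\log(1+\E|\xi|)$, with $C$ absolute.

Ambiguity gives $\beta=\PP(G_1\ne G_1')>0$. Condition on the unordered pairs $\{G_j,G_j'\}$, which determine the $Z_j$. Then $\Delta_r$ is a sum of $m$ fair signs with nonzero coefficients, where $m\sim\mathrm{Bin}(r,\beta)$. So $\alpha_r\le(\E\frac1{m+1})^{1/2}\le(r\beta)^{-1/2}$. Also $\Ent(M)\le C+\log(1+\sqrt{np})$. This proves the general case.

For the Poisson clock, given $\tau_j$, the variables $G_j-1$ and $G_j'-1$ are independent Poisson$(q\tau_j)$. Hence, given the $Z_j$, the variable $\Delta_r$ is a sum of $\sum_{j\le r}(Z_j-2)\ge i_r-r$ fair signs. For $u>0$, Bernoulli's inequality gives
\[
\E e^{-u(1+i_r-r)}=e^{-u}\Big(1+\frac qp(1-e^{-u})\Big)^{-r}\le\frac1{1+rqu/p}.
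\]
Since $x^{-1/2}\le\int_0^\infty u^{-1/2}e^{-ux}du$, we get $\alpha_r\le\E(1+i_r-r)^{-1/2}\le4\sqrt{p/(rq)}$.

Finally, let $N(t)=|\{i\ge1:T_i\le t\}|$. The number $M_{N(n)}$ of conversions by time $n$ is a function of $\tau$. The labels are independent of the clock, so $\E|M-M_{N(n)}|=p\,\E|N(n)-n|\le p\sqrt n$. Now use $\Ent(M\mid\tau)\le\Ent(M-M_{N(n)})$.
\end{proof}

In the rest of this appendix, constants depend only on $K$. Let $\cF_t$ be generated by $(Y_i,Y_i')_{i\le t}$, and $\cG_j$ by $(G_l,G_l')_{l\le j}$. The variable
\[
J_t=1+\max\{M_t,M_t'\}=\min\{j:\ i_j>t\text{ and }i_j'>t\}
\]
is a stopping time for $(\cG_j)$, and $\cF_t\subseteq\cG_{J_t}$. Put $\zeta_i=(Y_i-p)(Y_i'-p)$ and $Q_I=\sum_{i\in I}\zeta_i$.

\begin{lemma}\label{lem:overlap}
There is $c_0>0$ such that, for every integer interval $I=(t,t+L]$ and all $0<\lambda\le c_0$,
\[
\E e^{\lambda Q_I}\le C\exp(C\lambda^2p^2L).
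\]
\end{lemma}

\begin{proof}
We split $Q_I$ into three parts. By H\"older's inequality it suffices to prove a bound of this form for each. Let $B=\sum_{i\in I}(Y_i+Y_i')$. Cauchy--Schwarz gives
\begin{equation}\label{eq:B}
\E e^{xB}\le\exp\big(pL(e^{2x}-1)\big)\le e^{7xpL}\qquad(0\le x\le1).
\end{equation}
Call click $i$ \emph{tied at level $j$} if $M_{i-1}=M_{i-1}'=j-1$.

\medskip\noindent\textbf{Untied clicks.}
Suppose $M_{i-1}=m>M'_{i-1}$. Specifying $\cF_{i-1}$ and $Y_i'$ amounts to specifying an event in $\cG_m$ together with $\{G_{m+1}>i-1-i_m\}$. The gap $G_{m+1}$ is independent of $\cG_m$ and memoryless. Thus $Y_i$ is Bernoulli$(p)$ given $\cF_{i-1}$ and $Y_i'$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E[e^{\lambda\zeta_i}\mid\cF_{i-1},Y_i']\le\exp\big(\lambda^2p(Y_i'+p^2)\big).
\]
The case $M_{i-1}<M_{i-1}'$ is symmetric. So the sum $Q^{\rm u}$ over untied clicks of $I$ satisfies $\E\exp(\lambda Q^{\rm u}-\lambda^2p(B+p^2L))\le1$. Cauchy--Schwarz and \eqref{eq:B} give $\E e^{\lambda Q^{\rm u}/2}\le\exp(4\lambda^2p^2L)$.

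\medskip\noindent\textbf{Ties at level $J_t$.}
A tied click of $I$ has its level in $[J_t,J_{t+L}]$. We use $\zeta_i\le Y_iY_i'+p^2$. At most one click tied at level $j$ has $Y_iY_i'=1$, and then $\Delta_j=0$. Ties at level $J_t$ end as soon as a sequence with the larger count at $t$ converts again. They therefore contribute at most $1+p^2(\Gamma+\Gamma')$, where $\Gamma$ and $\Gamma'$ are the waiting times after $t$ for the next conversions of $Y$ and $Y'$. Both are geometric with mean $1/p$, so this part has exponential moment at most $C$ for small $\lambda$.

\medskip\noindent\textbf{Ties at higher levels.}
The clicks tied at level $j$ form the set $(i_{j-1},i_j]\cap(i'_{j-1},i'_j]$. They contribute at most
\[
v_j=\ind\{\Delta_j=0\}+p^2Z_j\ind\{|\Delta_{j-1}|<Z_j\}.
\]
Let $\chi_j=e^{\lambda v_j}-1\ge0$. For fixed $(G_j,G_j')$, the sum of $\chi_j$ over all integer values of $\Delta_{j-1}$ is at most $\lambda(1+2p^2Z_j^2)e^{\lambda(1+p^2Z_j)}$. This has mean at most $C\lambda$. Given $\cG_l$, the variable $\Delta_{l+r-1}$ has atoms of size at most $\alpha_{r-1}$ and is independent of $(G_{l+r},G'_{l+r})$. Hence
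\[
\sum_{r=1}^m\E[\chi_{l+r}\mid\cG_l]\le C\lambda\sum_{r=0}^{m-1}\alpha_r\le C\lambda\big(1+\sqrt{p(m-1)}\big)\le\frac12
\]
for small $\lambda$ and $m=\lceil c/(\lambda^2p)\rceil$.

We now use the argument of \citet{kh}. Expand $\prod_{r\le m}(1+\chi_{l+r})$. By successive conditioning, the terms of degree $a$ have total conditional mean at most $2^{-a}$. So the product has conditional mean at most $2$. It follows that
\[
2^{-a}\exp\Big(\lambda\sum_{J_t<j\le J_t+am}v_j\Big),\qquad a=0,1,\ldots,
\]
is a nonnegative supermartingale for $(\cG_{J_t+am})_a$. Stop it at $a=\lceil(J_{t+L}-J_t)/m\rceil\le1+B/m$. For $v=\sum_{J_t<j\le J_{t+L}}v_j$ this gives $\E[2^{-B/m}e^{\lambda v}]\le2$. By Cauchy--Schwarz and \eqref{eq:B}, $\E e^{\lambda v/2}\le2e^{4pL/m}\le2\exp(C\lambda^2p^2L)$.
\end{proof}

The next lemma lets us remove the cost of knowing $M$.

\begin{lemma}\label{lem:end}
For integers $0\le L\le n$, we have $\big\|\PP(M=M'\mid\cF_{n-L})\big\|_2\le C/(1+p\sqrt L)$.
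\end{lemma}

\begin{proof}
The claim is trivial if $p\sqrt L<2$. Otherwise $pL\ge4$, and we put $r=\lfloor pL/2\rfloor\ge pL/4$ and $j_0=J_{n-L}$. Let $\kappa$ be the first $j$ with $Z_1+\dots+Z_j>2n$, and let $R=Z_1+\dots+Z_\kappa-2n$. On $\{M=M'\}$ we have $i_M,i_M'\le n<i_{M+1},i_{M+1}'$. Therefore $\kappa=M+1$ and $|\Delta_\kappa|<R$.

If $M=M'$ and $\kappa\le j_0+r$, then $Y$ or $Y'$ has at most $r$ ones in $(n-L,n]$. By Chebyshev's inequality this has probability at most $8/(pL)$. Its conditional probability thus has $L^2$ norm at most $\sqrt{8/(pL)}\le C/(p\sqrt L)$.

For the case $\kappa>j_0+r$, condition on $\cG_{j_0}$ and all the $Z_j$. This fixes $\kappa$ and $R$, and leaves the increments of $\Delta$ after $j_0$ independent. So $|\Delta_\kappa|<R$ has conditional probability at most $2R\,a$, where $a$ is the largest conditional atom of $\Delta_{j_0+r}-\Delta_{j_0}$. The variable $a$ depends only on $Z_{j_0+1},\ldots,Z_{j_0+r}$, and $\E[a\mid\cG_{j_0}]=\alpha_r$. By \citet{lorden}, a walk with i.i.d.\ positive steps $Z_j$ overshoots any nonnegative level by at most $\E Z_1^2/\E Z_1\le4/p$ in expectation. Apply this to the steps after $j_0+r$ to obtain
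\[
\PP(M=M',\ \kappa>j_0+r\mid\cG_{j_0})\le\frac{8\alpha_r}p\le\frac{16K}{p\sqrt L}.
\]
Since $\cF_{n-L}\subseteq\cG_{j_0}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Assume $\gamma>0$. Write $U=U_{1:n}$, $\lambda=\gamma^2/q^2\le4\gamma^2$ and $b=1+p\sqrt n$. Bayes' rule gives $\PP(U=u\mid Y,\tau)=2^{-n}\prod_{i\le n}(1+\gamma u_i(Y_i-p)/q)$. Let $P_\tau(u,m)=\PP(U=u,M=m\mid\tau)$. Then
\[
\MI(U;\cT)\le\MI(U;\tau,M)=\E\log\big(2^nP_\tau(U,M)\big)+\Ent(M\mid\tau).
\]
Writing a square as a product over the two replicas, and summing over $u$,
\[
\E\big[2^nP_\tau(U,M)\big]=\E\sum_{u,m}2^nP_\tau(u,m)^2=\E\Big[\ind\{M=M'\}\prod_{i\le n}(1+\lambda\zeta_i)\Big].
\]
The factors are positive for small $\gamma$. By Jensen's inequality and Lemma~\ref{lem:K},
\begin{equation}\label{eq:replica}
\MI(U;\cT)\le\log\E\big[e^{\lambda Q_{[n]}}\ind\{M=M'\}\big]+K+\log b.
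\end{equation}

Let $r$ be the largest integer with $2^{r+1}\lambda\le c_0$. For small $\gamma$ we have $r\ge1$. Put $L_l=\lfloor n16^{-l}\rfloor$. Split $[n]$ into $I_l=(n-L_{l-1},n-L_l]$, for $1\le l\le r$, and $I_*=(n-L_r,n]$. H\"older's inequality gives
\[
\log\E\big[e^{\lambda Q_{[n]}}\ind\{M=M'\}\big]\le\sum_{l=1}^r2^{-l}\log\E\big[e^{2^l\lambda Q_{I_l}}\ind\{M=M'\}\big]+2^{-r}\log\E e^{2^r\lambda Q_{I_*}}.
\]
The variable $Q_{I_l}$ is $\cF_{n-L_l}$-measurable. Moreover $|I_l|\le n16^{1-l}$ and $1+p\sqrt{L_l}\ge4^{-l}b/2$. By Cauchy--Schwarz and Lemmas~\ref{lem:overlap} and~\ref{lem:end}, the $l$-th logarithm is at most $C(l+\lambda^2p^2n)-\log b$. By Lemma~\ref{lem:overlap}, the last logarithm is at most $C(1+\lambda^2p^2n)$. Substituting in \eqref{eq:replica},
\[
\MI(U;\cT)\le C(1+\lambda^2p^2n)+2^{-r}\log b.
\]
Finally, $2^{-r}\log b\le(4\lambda/c_0)\,p\sqrt n\le C(1+\lambda^2p^2n)$.
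\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\noindent\textbf{Adding the report.}
In the setting of Theorem~\ref{thm:info}, let $O=(\cT,\cA)$ and $\Phi(\gamma)=\MI(U_{1:n};O)$. Given $Y_{1:n}$, the signs are independent of $O$. Hence $\MI(U_{1:n};\cA\mid\cT)\le s$. Theorem~\ref{thm:info} then gives, for some $C_0\ge1$,
\[
\Phi(\gamma_0)\le C_0(d+s),\qquad\text{where}\quad\gamma_0=c\min\Big\{1,\Big(\frac{d+s}{p^2n}\Big)^{1/4}\Big\}.
\]

\noindent\textbf{Weakening the signal.}
We claim that $\Phi(\theta\gamma)\le\theta^2\Phi(\gamma)$ for $\theta\in[0,1]$. Flip each $U_i$ independently with probability $(1-\theta)/2$. The resulting pairs $(\widetilde U_i,Y_i)$ follow the same model with parameter $\theta\gamma$. For a uniform sign $U_i$ and any variable $\xi$, we have $\MI(U_i;\xi)=\E\,\phi(\E[U_i\mid\xi])$, where $\phi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$. Since $\phi(\theta x)\le\theta^2\phi(x)$, the chain rule and data processing give
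\[
\Phi(\theta\gamma)=\sum_i\MI(\widetilde U_i;O,\widetilde U_{<i})\le\sum_i\MI(\widetilde U_i;O,U_{<i})\le\theta^2\sum_i\MI(U_i;O,U_{<i})=\theta^2\Phi(\gamma).
\]
Put $m=\lfloor d/2\rfloor$ and $\gamma=\gamma_0\sqrt{m/(8C_0(d+s))}$. Then $\Phi(\gamma)\le m/8$ and $p\gamma\ge c\,\epsilon$.

\medskip\noindent\textbf{The hard distributions.}
Take $2m$ shattered points and index them by $(a,e)\in[m]\times\{\pm1\}$. Let $X$ be uniform on them. For $\sigma\in\{\pm1\}^m$, let $\cD_\sigma$ have regression function $\eta_\sigma(a,e)=p(1+\gamma\sigma_ae)$. Its conversion rate is $p$.

The marginal laws of $X_{1:n}$ and of $O$ do not depend on $\sigma$. Under $\cD_\sigma$, the variable $O$ depends on the features only through the signs $\sigma_ae$. So the Kullback--Leibler divergence of the law of $(X_{1:n},O)$ from the product of its marginals is $\Phi(\gamma)$. For uniform $\sigma$ it follows that
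\[
\sum_a\MI(\sigma_a;X_{1:n},O)\le\MI(\sigma;X_{1:n},O)\le m/8.
\]
By the inequalities of Fano and Pinsker, any estimate of $\sigma_a$ errs with probability at least $\frac12-\sqrt{\MI(\sigma_a;X_{1:n},O)/2}$. By concavity, any estimate of $\sigma$ makes at least $m/4$ errors in expectation.

Given $\widehat h$, estimate $\sigma_a$ by the sign of $\widehat h(a,1)-\widehat h(a,-1)$, breaking ties arbitrarily. For the loss $\ell_p$,
\[
\Reg(\widehat h)=\frac{p\gamma}{2m}\sum_a\Big(1-\sigma_a\big(\widehat h(a,1)-\widehat h(a,-1)\big)\Big).
\]
Each summand is nonnegative, and is at least $1$ when the estimate errs. So the average regret is at least $p\gamma/8$, which proves (a).

For (b), take all $[0,1]$-valued functions on the $2m$ points. The regret is $\E_X(\widehat h-\eta_\sigma)^2$, and each error contributes at least $(p\gamma)^2/m$. The average regret is at least $(p\gamma)^2/4$. \qed

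\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}
We first analyze the algorithm with the clock frozen. For later use, we allow it to run on a subset $\cI$ of the clicks. This means that all sums and averages over $i$ are restricted to $\cI$, and $n$ is replaced by $|\cI|$.

\begin{lemma}\label{lem:oracle}
Consider finitely many clicks with i.i.d.\ examples and fixed distinct times $T_i$. Fix a subset $\cI$ of size $m$, and a list that contains a system $W^*$ valid on $\cI$. If $\cH$ has pseudo-dimension at most $d$, where $d\ge1$, then, with an absolute constant,
\[
\E\,\Reg(\widehat h)\le\frac Cm\Big(\lambda\,\E V(W^*)+\frac{d+\Lambda(W^*)}\lambda\Big)+C\sqrt{\frac dm}.
\]
\end{lemma}

\begin{proof}
We use a standard estimate. Let the $X_i$ be independent, let $a_i$ be fixed weights, let $f$ be $1$-Lipschitz, and put $F=\sup_h|\sum_ia_i(f(h(X_i))-\E f(h(X_i)))|$. Then
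\begin{equation}\label{eq:ep}
\E F^2\le Cd\|a\|_2^2,\qquad \E e^{\lambda F}\le\exp\big(Cd+\lambda^2\|a\|_2^2\big).
\end{equation}
Indeed, $\cH$ has $\varepsilon$-covering numbers at most $(2/\varepsilon)^{Cd}$ in $L^2$ of every probability measure \citep{mv}. Symmetrization and Dudley's bound, for the measure with weights $a_i^2/\|a\|_2^2$, give $\E F\le C\sqrt d\,\|a\|_2$. Changing $X_i$ changes $F$ by at most $|a_i|$, so the bounded differences inequality yields \eqref{eq:ep}.

Put $b_h=\E[g_h(X)\mid Y=1]-\E[g_h(X)\mid Y=0]$. Then $|b_h|\le1$ and $\operatorname{Cov}(Y,g_h(X))=pq\,b_h$. Moreover
\[
g_h(X_i)-\E g_h=\xi_i(h)+b_h(Y_i-p),\qquad\text{where}\quad\xi_i(h)=g_h(X_i)-\E[g_h(X_i)\mid Y_i].
\]
Fix $W$. Let $a_i=\Pi(W_i)$, and let $a_i^-$ and $a_i^+$ be the values of $\Pi$ on the parts of $W_i$ strictly before and strictly after $T_i$. Then $a_i=a_i^-+a_i^++Y_i\ind\{T_i\in W_i\}$. Each of the vectors $a,a^-,a^+$ has squared norm at most $V(W)$. Let $M_W=\sum_{i\in\cI}Y_i\ind\{T_i\in W_i\}$. Since $(Y_i-p)Y_i=qY_i$,
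\[
\sup_h|S_W(h)-qb_hM_W|\le e_0+e_-+e_++e_*,
\]
where
\[
e_0=\sup_h\Big|\sum_ia_i\xi_i(h)\Big|,\qquad e_\pm=\Big|\sum_ia_i^\pm(Y_i-p)\Big|,\qquad e_*=\sqrt{mV(W)}\,\sup_h|\bar g_h-\E g_h|.
\]

Given the labels, $a$ and $V(W)$ are fixed and the $X_i$ are independent. So \eqref{eq:ep} gives $\E\exp(\lambda e_0-\lambda^2V(W))\le e^{Cd}$. Next, $a_i^-$ depends only on labels with earlier times, and $a_i^+$ only on labels with later times. Apply Hoeffding's lemma one label at a time, forwards for $e_-$ and backwards for $e_+$. This gives $\E\exp(\lambda e_\pm-\lambda^2V(W))\le2$. For each $j\in\{0,-,+\}$, Jensen's inequality now yields
\[
\E\sup_W\Big(e_j-\lambda V(W)-\frac{\Lambda(W)}\lambda\Big)_+\le\frac1\lambda\log\Big(1+2e^{Cd}\sum_We^{-\Lambda(W)}\Big)\le\frac{Cd}\lambda.
\]
Also $e_*\le\lambda V(W)+\frac m\lambda\sup_h(\bar g_h-\E g_h)^2$. The last term does not depend on $W$, and has mean at most $Cd/\lambda$ by \eqref{eq:ep}. Altogether,
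\[
\Xi=\sup_{W,h}\big(|S_W(h)-qb_hM_W|-\pen(W)\big)_+\qquad\text{satisfies}\qquad\E\,\Xi\le Cd/\lambda.
\]

Suppose $b_h\ge0$; the other case is symmetric. We have $0\le M_W\le M_{W^*}=\sum_{i\in\cI}Y_i$ for every $W$. So the second supremum in \eqref{eq:chat} lies in $[0,\Xi]$. The first is at most $qb_hM_{W^*}+\Xi$, and at least $qb_hM_{W^*}-2\pen(W^*)-\Xi$. Hence, for all $h$,
\[
m\,|\widehat c(h)-pq\,b_h|\le2\pen(W^*)+2\Xi+|M_{W^*}-mp|.
\]
The last term has mean at most $\sqrt m$. By \eqref{eq:ep}, the remaining terms of \eqref{eq:erm} estimate the first term of \eqref{eq:risk} with expected uniform error at most $C\sqrt{d/m}$. The regret of ERM is at most twice the uniform error, which proves the lemma.
\end{proof}

From here on, constants depend only on $\E D_1^4$. Extend the labels and delays to all $i\in\mathbb Z$, keeping $T_0=0$. Let $\widetilde\Pi$ be defined like $\Pi$, but counting all conversions of the extended process. Let $O_i(x)$ be the supremum of $|\widetilde\Pi(B)|$ over intervals $B\subseteq[T_i-x,T_i+x]$.

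\begin{lemma}\label{lem:osc}
If $x\ge1/p$, then $\|O_i(x)\|_4\le C\sqrt{px}$.
\end{lemma}

\begin{proof}
Seen from $T_i$, in either direction, the other conversions form a renewal process with gaps distributed as $\tau_1$. Rescale time by $p$. The gaps then have mean $1$ and fourth moment at most $p^4\,\E G_1^4\,\E D_1^4\le24\,\E D_1^4$. Let $\Theta_j$ be their partial sums and $R(\cdot)$ the counting function. Since $T_i$ itself adds at most one conversion, it suffices to show that $\|\sup_{u\le t}|R(u)-u|\|_4\le C\sqrt t$ for $t\ge1$.

For the stopping time $\kappa=R(t)+1$, this supremum is at most $1+\max_{j\le\kappa}|\Theta_j-j|$. The fourth moment of the maximum of a martingale is at most a constant times the second moment of its predictable variation plus the sum of the fourth moments of its increments \citep{burk}. Here this gives $\E\max_{j\le\kappa}|\Theta_j-j|^4\le C\,\E\kappa^2$. By the Paley--Zygmund inequality, each gap exceeds $1/2$ with probability at least $c$. Hence $\E\kappa^2\le Ct^2$.
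\end{proof}

\begin{lemma}\label{lem:list}
Let $w$ be an integer with $1/p\le w\le2\sqrt n$. There is a valid $W^*\in\cW_w$, depending only on $T_{1:n}$, with $\E\Lambda(W^*)\le C_1n/w^2$ and $\E V(W^*)\le C_1npw$. Here $C_1\ge1$ depends only on $\E D_1^4$.
\end{lemma}

\begin{proof}
Let $z_l$ be an integer nearest to $(T_i-i)/w$ at $i=(l-1)w^2$. Let $r_l$ be the least positive integer that makes \eqref{eq:list} valid on block $l$. Doob's inequality for the walk $T_i-i$ over $w^2$ steps gives $\|r_l\|_4\le C$. Also $z_1=0$ and $|z_{l+1}-z_l|\le r_l+1$. There are at most $5n/w^2$ blocks, which proves the first bound.

Let $i$ lie in block $l$. Its window has length $2r_lw$ and contains $T_i$. The functions $\Pi$ and $\widetilde\Pi$ agree inside $(0,T_n]$, and $\cT$ has no points outside. Therefore
\[
\sup_{B\subseteq W_i}|\Pi(B)|\le O_i(2r_lw)+2pr_lw\,\ind\big\{2r_lw\ge\min(T_i,T_n-T_i)\big\}.
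\]
By Cauchy--Schwarz, Lemma~\ref{lem:osc}, and $\PP(r_l\ge2^a)\le C16^{-a}$,
\[
\E\,O_i(2r_lw)^2\le\sum_{a\ge0}\|O_i(2^{a+2}w)\|_4^2\ \PP(r_l\ge2^a)^{1/2}\le Cpw.
\]
For the second term, the lower tail bound for sums of nonnegative variables gives $\PP(T_i\le i/2)\le e^{-ci}$. So $\PP(2r_lw\ge T_i)\le C(w/i)^4+e^{-ci}$. For $i<n$, the same holds for $T_n-T_i$ with $n-i$ in place of $i$. The square roots of these probabilities sum over $i$ to at most $Cw$. By Cauchy--Schwarz, the second terms contribute at most $Cp^2w^3\le Cnpw$ to $\E V(W^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $d\le p^2n$, the choice $w=\lceil\sqrt{n/d}\,\rceil$ is allowed in Lemma~\ref{lem:list}, and $\E\Lambda(W^*)\le C_1d$. Apply Lemma~\ref{lem:oracle} conditionally on the clock, and then average. As $pw\ge1$, we get
\begin{equation}\label{eq:w}
\E\,\Reg(\widehat h)\le C\sqrt{pwd/n}.
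\end{equation}
This proves the first claim. It also proves the second when $s<C_1d$, with an empty report.

If $s\ge C_1d$, take $w=\lceil\sqrt{C_1n/s}\,\rceil$. This is again allowed in Lemma~\ref{lem:list}, because $s\le p^2n$. Report $W^*$. Since $\sum_We^{-\Lambda(W)}\le1$, its entropy is at most $\E\Lambda(W^*)\le s$. Run \eqref{eq:erm} with the list $\{W^*\}$, code length zero, and $\lambda=\sqrt{d/(npw)}$. Given the clock this list is fixed, so \eqref{eq:w} holds with the new $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Leakage is at most entropy. So Theorems~\ref{thm:lower} and~\ref{thm:upper} give everything except the case of a clock that is not ambiguous. In that case the laws $\nu^{*a}$ are carried by disjoint Borel sets. Thus $\tau_j$ determines $G_j$, and $\cT$ determines $Y_{1:n}$. Supervised ERM has regret $O(\sqrt{d/n})$. For the lower bound, $\Phi(\gamma)\le n\,\MI(U_1;Y_1)\le n\gamma^2p/q$. Use the hard distributions of Appendix~\ref{app:lower} with $\gamma=c\sqrt{d/(np)}$.
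\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
Put $w=(k/p)^{1/3}$. Then $w\ge1/p\ge2$ and $k=pw^3\ge w+1$. Recall that $N(t)=|\{i\ge1:T_i\le t\}|$ is a unit-rate Poisson process, and that $i_j=N(T_{i_j})$.

\medskip\noindent\textbf{Lower bound.}
Split time into blocks of length $w^2$. The number $\kappa=\lceil T_n/w^2\rceil$ of blocks needed to cover the log is a stopping time, and $\E\kappa\le1+n/w^2$. Let $z_l$ be an integer nearest to $(N(t)-t)/w$ at the start of block $l$. Let $o_l$ be the largest deviation of this function from its starting value within the block, and let $r_l=\lceil o_l\rceil+1$. Then $|N(t)-t-z_lw|\le r_lw$ on block $l$. Also $z_1=0$ and $|z_{l+1}-z_l|\le r_l+1$.

Let $n_l$ be the increment of $N$ over block $l$. The pairs $(r_l,n_l)$ are i.i.d., with $\|r_l\|_2\le C$ and $\|n_l\|_2\le Cw^2$. The code lengths in \eqref{eq:list} satisfy $\sum e^{-\Lambda}\le1$ even when the number of blocks ranges over all positive integers. By Wald's identity,
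\[
\Ent\big((z_l,r_l)_{l\le\kappa}\big)\le C\,\E\kappa,\qquad\E\sum_{l\le\kappa}r_ln_l\le Cw^2\,\E\kappa.
\]
Given $\cT$ and this sequence, the index of a conversion in block $l$ lies in a known interval of length $2r_lw$. So its attribution set takes at most $k+2r_lw$ values. On the other hand, $\Ent(\cA\mid Y_{1:n},\cT)=\E M\log k$. Using $\log(1+x)\le x$ and the independence of labels and clock,
\[
\MI(Y_{1:n};\cA\mid\cT)\le C\,\E\kappa+\frac{2pw}k\,\E\sum_{l\le\kappa}r_ln_l\le C\Big(1+\frac n{w^2}\Big).
\]
Thus Theorem~\ref{thm:lower} applies with $d+s\le C\max\{d,n/w^2\}$. This maximum is at most $p^2n$, so $\epsilon\ge c\rho$.

\medskip\noindent\textbf{Upper bound.}
If $w^2\log^3n\ge n/d$, or if $n$ is below an absolute constant, Theorem~\ref{thm:upper} suffices. Otherwise put $L=w^2\log^2n$ and $u=C_2w\log^{3/2}n$, with $C_2$ a large constant. We may assume $2w<u\le L/8$ and $L\le n/4$. Starting at time $0$, lay down $\lfloor n/(4L)\rfloor$ consecutive pairs of blocks of length $L$. Call the first block of each pair the \emph{pilot block} and the second the \emph{working block}. Let $\mathcal E$ be the event that
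\begin{enumerate}
\item[(i)] $T_n>n/2$;
\item[(ii)] $N(t)-t$ varies by at most $u/2$ over each pair;
\item[(iii)] each pilot block contains a conversion with $R_j\le w$.
\end{enumerate}
Condition (i) fails with probability at most $e^{-cn}$. By the exponential maximal inequality, (ii) fails for a given pair with probability at most $2e^{-cu^2/L}=2n^{-cC_2^2}$. In the extended process, conversions with $R_j\le w$ form a Poisson process of rate at least $pw/k=w^{-2}$. So a given pilot block has none with probability at most $e^{-\log^2n}$. Hence $\PP(\mathcal E^c)\le1/n$ for large $n$.

For each pair, let $\delta$ be the maximum of $\min A_j-T_{i_j}$ over the conversions in its pilot block. We have $\min A_j-T_{i_j}=N(T_{i_j})-T_{i_j}-R_j$. So on $\mathcal E$,
\begin{equation}\label{eq:track}
|N(t)-t-\delta|\le u/2+w<u\qquad\text{throughout the pair.}
\end{equation}
Put click $i$ in $\cI$, with window $W_i=[i-\delta-u,\ i-\delta+u]$, if this interval lies inside the working block of the pair. On $\mathcal E$, \eqref{eq:track} gives $N(i-\delta-u)<i<N(i-\delta+u)$. Hence $T_i\in W_i$. In particular, different pairs select different clicks, and $i\le n$ by (i). Each pair selects at least $L/2$ clicks, so $|\cI|\ge n/16$.

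Run \eqref{eq:erm} on $\cI$ with the list $\{W\}$, code length zero, and $\lambda=\sqrt{d/(npu)}$. If the construction is undefined, output any member of $\cH$.

Condition on the clock, and on the examples and attribution sets of all clicks whose times lie outside the working blocks. This determines $\mathcal E$, $\cI$ and $W$. The remaining examples are still i.i.d., and on $\mathcal E$ the estimator uses only these. So Lemma~\ref{lem:oracle} applies. On $\mathcal E$ we have $V(W)\le\sum_{i\le n}O_i(2u)^2$, which has mean at most $Cnpu$ by Lemma~\ref{lem:osc}. Off $\mathcal E$, the regret is at most $2$. Therefore
\[
\E\,\Reg(\widehat h)\le C\sqrt{pud/n}+2/n\le C\sqrt{pd/n}\ (k/p)^{1/6}\log^{3/4}n .
\]
Since $w^2<n/d$ in this case, the right side is $C\rho\log^{3/4}n$. \qed

\end{document}
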